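# Coalition-Safe Equilibria in Fruitchain from One Counting Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider miners who run the Fruitchain protocol synchronously and with fixed difficulty. Kiayias and Stouka showed that, in long enough executions, honest mining is an equilibrium with virtual payoffs (EVP) in two senses. For rewards minus cost, it resists static coalitions of up to $n-1$ of the $n$ miners, provided mining is profitable by a constant factor. For relative rewards, it resists static coalitions of fewer than $n/2$ miners, provided blocks are rare enough for the honest majority to be effective. Their proof of the second statement imports the fairness and growth theorems of Pass and Shi, which in turn import the security analysis of Nakamoto's blockchain. We prove both statements, with the same approximation factors, directly from the rules of the protocol. We use one Chernoff bound and one counting argument, which shows that all honest fruits except the most recent ones reach the final chain.

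## 1 Introduction

A miner pays for its hash queries, but earns only what the other miners record in their chains. To decide whether a coalition should follow a blockchain protocol, one must therefore compare what the others record when it complies with what they record when it deviates. Kiayias and Stouka [4] formalized this comparison as an *equilibrium with virtual payoffs*. Their main new result is that the Fruitchain protocol [6] is such an equilibrium, both for relative rewards and for rewards minus cost [4, Theorems 6–8].

The known proof for relative rewards has three layers.

1. The underlying blockchain has consistency, chain quality, liveness, and upper and lower bounds on chain growth [5].
2. These properties imply that honest fruits are recorded, that the ledger of fruits grows, and that every long window of it is fair [6].
3. Fairness and growth imply a property called weak fairness, which implies the equilibrium [4].

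The last layer is short because the first two contain the difficulty. However, the equilibrium depends only on the *totals* in the *final* chains. A coalition is never paid for more fruits than it mines. So it is enough to show that those who follow the protocol are eventually paid for almost all of theirs, and this has a short direct proof.

### 1.1 Our Results

All our results on Fruitchain concern static coalitions, synchronous rounds and fixed difficulty. We assume that a round contains no block with at least constant probability, and that the expected number of blocks in the execution is superlogarithmic in the security parameter.

**One counting argument:** Given an honest fruit, we compare two chains. The first is the chain on which the fruit was mined. The second is the final chain, cut just before its first honest block that is younger than the fruit. Under an effective honest majority, a single count shows that little time separates this cut from the last honest block the two chains share. This gives at once that the younger block exists, that it lies on the right branch, and that the fruit has not yet expired (Lemma 1).

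**EVP analysis of Fruitchain:** We apply this lemma to the outsiders when the coalition deviates, and to everybody when it complies. This gives the equilibrium for relative rewards, under a majority condition implied by that of [6] (Theorem 2).

The second application alone gives the equilibrium for rewards minus cost against $n-1$ participants. Here mining must be profitable by a constant factor, and each participant must expect superlogarithmically many fruits (Theorem 3). Unlike in [4], the coalition need not fix its cost in advance.

For completeness we also prove the statement about general weakly fair protocols (Theorem 1). We do not revisit the separate results of [4] on Bitcoin.

| Needed fact | Route of [4, 5, 6] | Here |
|---|---|---|
| A later honest block is on the final chain | liveness, from chain quality and growth | Lemma 1 |
| The fruit hangs from that chain | consistency | the same count |
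| The fruit has not expired | chain growth upper bound | the same count |
| Rewards are nonzero and proportional | fruit growth, fairness of all windows, weak fairness | Chernoff bound on totals |

*Figure 1: The ingredients of the two proofs for relative rewards.*

### 1.2 Other Related Work

Lemma 1 is a final-chain version of the fruit freshness lemma of Pass and Shi [6]. Later treatments of Fruitchain and its relatives [1, 2, 9] also derive freshness from separately established properties of the underlying chain.

The device of charging a uniquely successful round to an adversarial block of the same height, starting from the last common honest block, is due to Garay, Kiayias and Leonardos [3]. They use it to prove the common prefix property, and Ren [7] uses it in a short analysis of Nakamoto consensus. What we add is the choice of the two chains, which lets one use of this device replace all the intermediate properties. The closing comparisons of utilities are essentially those of [4].

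The analysis in [5, 6] proves more than the equilibrium needs, since it covers all windows and longer network delays. We make no claim about those.

## 2 The Model

We use the model of [4]. A set $S$ of $n$ participants runs a protocol for $r$ rounds, where the environment fixes $r$ in advance. Each participant may ask $q$ random oracle queries per round. A probabilistic polynomial time (PPT) adversary controls a set $T\subsetneq S$, chosen at the start, and schedules the delivery of messages. A message diffused according to the protocol reaches everybody before the next round.

The numbers $n,q,r$ are polynomially bounded in the security parameter $\kappa$. We write *w.o.p.* for "with probability $1-\kappa^{-\omega(1)}$".

### 2.1 Rewards, Costs and Utilities

Let $R^j_V$ be the sum of the rewards of the members of $V\subseteq S$ in the final view of a participant $j\notin T$. Each query costs $c\ge0$. We consider two utilities $U^j_T$.

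- **Relative rewards:** $R^j_T/R^j_S$, or $0$ if $R^j_S=0$.
- **Absolute rewards minus absolute cost:** $R^j_T$ minus the cost of the queries asked by $T$. The case $c=0$ is absolute rewards.

### 2.2 Equilibria with Virtual Payoffs

We compare two independent executions with the same environment. In $\mathcal E$, the coalition follows the protocol and has its messages delivered first. In $\mathcal E'$, it uses an arbitrary PPT strategy.

**Definition 1** ([4]). A protocol is a $(t,\epsilon,\epsilon')$-EVP if, for every environment and every adversary with $|T|\le t$, w.o.p.
$$\max_{j\notin T}U^j_T(\mathcal E')\le U^{\min}+\epsilon\,|U^{\min}|+\epsilon',\qquad\text{where } U^{\min}=\min_{k\notin T}U^k_T(\mathcal E).$$

## 3 Incentives in a Weakly Fair Protocol

Let $\tau_V$ be the fraction of the total cost of $\mathcal E$ that is paid by $V$.

**Definition 2** ([4]). A protocol is $(t,\delta)$-weakly fair if, for every environment, every adversary with $|T|\le t$, every $j\notin T$ and every $V\subseteq S$, w.o.p.
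$$R^j_{S\setminus T}(\mathcal E')\ge(1-\delta)\,\tau_{S\setminus T}\,R^j_S(\mathcal E')\quad\text{and}\quad R^j_V(\mathcal E)\ge(1-\delta)\,\tau_V\,R^j_S(\mathcal E).$$

**Theorem 1** ([4, Theorem 6]). *Suppose that a protocol is $(t,\delta)$-weakly fair and that, against every adversary with $|T|\le t$, w.o.p. $R^j_S>0$ for all $j\notin T$. Then it is a $(t,0,\delta)$-EVP for relative rewards.*

The proof is in Appendix B.2. Our analysis of Fruitchain does not depend on it.

## 4 Incentives in Fruitchain

We recall the protocol of [6] in the round structure of [4]. Pseudocode can be found in [8].

Each query yields a *block* with probability $p$ and a *fruit* with probability $p_f\ge p$. Blocks form chains starting from a genesis block of height $0$, and $|C|$ denotes the height of the last block of $C$. Every fruit points to a block, its *anchor*. A fruit is *recent* for $C$ if its anchor is among the last $K\kappa$ blocks of $C$. Pass and Shi take $K=17$, and any $K\ge2$ will do here. A valid block contains only fruits that are recent for the chain it extends.

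In each round, a participant who follows the protocol acts as follows.

1. It *selects* a longest valid chain $C$ among those it knew at the start of the round.
2. It asks $q$ queries. A resulting block extends $C$ and contains all fruits known at the start of the round that are recent for $C$ and not yet in $C$. A resulting fruit is anchored at the block of $C$ of height $\max\{0,|C|-\kappa\}$.
3. It diffuses all its new fruits and, if it found a block, the chain $C$ extended by its first new block.

Its *final chain* is the chain it would select in round $r+1$. Each distinct fruit in that chain pays $w_f>0$ to its miner.

As usual, we discard the negligible event that a hash or digest collision occurs, that an oracle value is guessed before it is queried, or that an honest query, which contains a random nonce, is not fresh. Thus every block and fruit comes from a query, and every block determines its contents and is mined after its unique parent.

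Let $s=pqn$ be the expected number of blocks in a round when everybody mines, and let $\theta=(1-p)^{qn}$ be the probability that there is none. All parameters may depend on $\kappa$. Throughout we assume
$$\theta=\Omega(1)\qquad\text{and}\qquad sr=\omega(\log\kappa).\tag{1}$$
The proofs in [4] treat the per-round mining probabilities as constants and $r$ as a growing polynomial, in which case (1) is automatic.

Put $L=\big\lceil s^{-1}\sqrt{\min\{\kappa,sr\}\cdot\log\kappa}\,\big\rceil$. Since $s\le\ln(1/\theta)=O(1)$, we have
$$sL=\omega(\log\kappa),\qquad sL=o(\kappa),\qquad L=o(r).\tag{2}$$

**Lemma 1.** *Assume (1). Suppose that the members of $G\subseteq S$ follow the protocol, and that $\theta|G|-|S\setminus G|\ge\gamma n$ for a constant $\gamma>0$. Then w.o.p. every fruit mined by $G$ in the first $r-L$ rounds is in the final chain of every member of $G$.*

The proof is in Appendix B.1. The lemma allows any delivery order. By (1), it therefore applies to $\mathcal E$ with $G=S$, however large the coalition is.

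**Relative rewards:** The outsiders keep their share when the coalition deviates, and the coalition obtains its share when it complies. These shares add up to one, so there is almost nothing to gain.

**Theorem 2.** *Assume (1), and suppose that*
$$\theta(n-t)-t\ge\gamma n\quad\text{for a constant }\gamma>0.\tag{3}$$
*Then, for every constant $\delta\in(0,1)$, Fruitchain is a $(t,0,\delta)$-EVP for relative rewards.*

The proof is in Appendix B.3. Since $\theta\ge1-s$, for fixed $n$ condition (3) holds for every $t<n/2$ once $s\le1/(2n)$.

*Remark 1.* Theorem 7 of [4] is the case $t=n/2-1$. Its statement assumes the $(T_0,\delta)$-fairness of [6] and $r\ge T_0/\big(p_f(n/2+1)(1-\delta)q\big)$, and its proof invokes the growth theorem of [6]. It thereby inherits, without displaying it, the standing hypothesis of [6]:
$$\alpha\big(1-2(\Delta+1)\alpha\big)\ge\lambda\, pqt,\qquad \alpha=1-(1-p)^{q(n-t)}.$$
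Here $\lambda>1$ is a constant and $\Delta\ge0$ is the network delay.

For $1\le t\le n/2$, this hypothesis implies (3). Indeed, it forces $\alpha<1/2$, so $\theta\ge(1-\alpha)^2\ge\max\{1-2\alpha,\,1/4\}$. Together with $pq(n-t)\ge\alpha$, this gives $\theta(n-t)\ge\lambda t$. Hence $\theta(n-t)-t\ge(1-1/\lambda)n/8$.

With constant mining probabilities, (1) holds whatever $T_0$ is. For general parameters, the window $T_0$ of [6] exceeds $\kappa p_f/p$, so the bound on $r$ gives $sr\ge\kappa$, and (1) holds again.

**Absolute rewards minus absolute cost:** A compliant coalition asks all its queries and is paid for almost all its fruits. If queries are profitable on average, no strategy does much better.

**Theorem 3.** *Assume (1) and $p_fqr=\omega(\log\kappa)$. Let $\phi\in(0,1)$ and $\delta_1\in(0,1/4)$ be constants with $c\le p_fw_f(1-\delta_1)\phi$. Then Fruitchain is an $\big(n-1,\ 4\delta_1/(1-\phi),\ 0\big)$-EVP for absolute rewards minus absolute cost. This holds even if the coalition decides adaptively how many queries to ask.*

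The proof is in Appendix B.4.

*Remark 2.* This contains Theorem 8 of [4], whose Chernoff estimate also needs $p_fqr=\omega(\log\kappa)$. The proof there takes as given that all fruits of a compliant coalition are recorded by round $r$. This fails for fruits mined after the last block, and Lemma 1 supplies the statement that is needed.

## A The Chernoff Bound

If $N$ is binomial with mean at most $\mu$, and $0<\eta<1$, then
$$\Pr\big[\,|N-\mathbb EN|\ge\eta\mu\,\big]\le2e^{-\eta^2\mu/3}.\tag{4}$$
For constant $\eta$ and $\mu=\omega(\log\kappa)$ this is negligible, even after a union bound over polynomially many variables.

Each fresh query succeeds independently of the past. We replace the repeated and unasked queries of the adversary by independent dummy trials. Its successes in a given interval of rounds, or among its first $m$ queries, are then bounded above by the corresponding binomial variable.

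## B Proofs Regarding Weak Fairness and Fruitchain

### B.1 Proof of Lemma 1

Call a block *good* if it was mined by $G$, and *bad* otherwise. The genesis block counts as good and as mined in round $0$. Call a round *unique* if exactly one query of $G$ in it yields a block. The diffusion and selection rules give the following fact.

> $(\ast)$ Once a good block of height $h$ is mined, every chain selected by a member of $G$ in a later round has height at least $h$.

Thus good blocks of later rounds are strictly higher. In particular, the good block of a unique round is the only good block of its height.

**Two typical events.** For an interval $I\subseteq\{1,\dots,r\}$, let $Y(I)$ count its unique rounds and let $Z(I)$ count the bad blocks mined in it. W.o.p., for all $I$:

- (a) if $|I|\ge L$, then $Y(I)>Z(I)+2$;
- (b) if $|I|<L$, then fewer than $\kappa$ blocks are mined in $I$.

For (a), $Y(I)$ is binomial with mean at least $\theta pq|G||I|$, and $Z(I)$ is bounded by a binomial with mean $pq|S\setminus G||I|$. Both means are at most $s|I|$, and the first exceeds the second by at least $\gamma s|I|$. So (4) with $\mu=s|I|$ and $\eta=\gamma/3$ gives $Y(I)-Z(I)\ge\gamma sL/3$, which exceeds $2$ for large $\kappa$ by (2).

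For (b), the mean is at most $sL=o(\kappa)$, and we use (4) with $\mu=\kappa$ and $\eta=1/2$. The rest of the proof is deterministic.

**The two chains.** Let a member of $G$ mine a fruit $f$ in round $u\le r-L$, having selected the chain $C$. Fix the final chain of any member of $G$. Let $B$ be its first good block mined after round $u$, say in round $v$, and let $C'$ be the part of the chain before $B$. If there is no such block, let $C'$ be the whole final chain and put $v=r+1$.

In both cases, $C'$ is selected by a member of $G$ in round $v$, and it contains no good block mined after round $u$.

Let $A$ be the last good block common to $C$ and $C'$. Let $h$ be its height and $u_0<u$ its round, and put
$$I=\{i:\ \max\{1,u_0\}\le i<v\}.$$
Every block above $A$ on $C$ or on $C'$ was mined in $I$.

**The count.** Take a unique round $i\in I\setminus\{u_0,u\}$, and let $D$ be its good block, of height $d$. By $(\ast)$, $h<d\le|C'|$. We claim that $C$ or $C'$ has a bad block at height $d$.

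- If $D\notin C'$, then the block of $C'$ at height $d$ is bad.
- If $D\in C'$, then $i<u$, so $d\le|C|$ by $(\ast)$. By the choice of $A$ we have $D\notin C$, so the block of $C$ at height $d$ is bad.

Different rounds $i$ give different heights, so $Y(I)-2\le Z(I)$. By (a), $|I|<L$.

**Conclusion.** We have $v\le u+|I|<r$, so the block $B$ exists. By (b),
$$h\le|C|<h+\kappa\qquad\text{and}\qquad |C'|<h+\kappa.$$
The anchor of $f$ has height $\max\{0,|C|-\kappa\}$, which therefore lies between $h-\kappa$ and $h$. Since $C$ and $C'$ agree up to height $h$, the anchor is on $C'$, and it is among the last $2\kappa$ blocks of $C'$. So $f$ is recent for $C'$.

The miner of $B$ knew $f$ at the start of round $v>u$. Hence $f$ is in $C'$ or in $B$, and so it is in the final chain. ∎

We use the lemma in the following form. Fix $V\subseteq G$, a constant $\eta\in(0,1)$, and $\mu\ge p_fqr|V|$ with $\mu=\omega(\log\kappa)$. The number of fruits mined by $V$ in the first $r-L$ rounds is binomial with mean $p_fqr|V|-o(\mu)$, because $L=o(r)$. So Lemma 1 and (4), applied with $\eta/2$, give w.o.p.
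$$R^j_V\ge\big(p_fqr|V|-\eta\mu\big)\,w_f\qquad\text{for all }j\in G\setminus T.\tag{5}$$

### B.2 Proof of Theorem 1

W.o.p. the total rewards are positive in both executions, since complying is one of the adversary's strategies. Dividing by them in Definition 2 gives, for all $j,k\notin T$,
$$1-U^j_T(\mathcal E')\ge(1-\delta)(1-\tau_T),\qquad U^k_T(\mathcal E)\ge(1-\delta)\tau_T.$$
Adding the two inequalities gives $U^j_T(\mathcal E')\le U^k_T(\mathcal E)+\delta$. ∎

### B.3 Proof of Theorem 2

Let $\tau=|T|/n$, which is below $1/2$ by (3). Put $\eta=\delta/3$ and $\mu=p_fqrn\ge sr$. By (4), w.o.p. at most $(1+\eta)\mu$ fruits are mined in each execution, so $R^j_S\le(1+\eta)\mu w_f$ in both.

Apply (5) to $\mathcal E'$ with $G=V=S\setminus T$, which (3) permits because $|T|\le t$. Apply it also to $\mathcal E$ with $G=S$ and $V=T$. W.o.p., for all $j,k\notin T$,
$$1-U^j_T(\mathcal E')\ge\frac{1-\tau-\eta}{1+\eta},\qquad U^k_T(\mathcal E)\ge\frac{\tau-\eta}{1+\eta}.$$
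Whenever a right side is positive, (5) makes the corresponding total reward nonzero. Otherwise that inequality is trivial. Adding the two gives
$$U^j_T(\mathcal E')-U^k_T(\mathcal E)\le\frac{3\eta}{1+\eta}\le\delta.\qquad∎$$

### B.4 Proof of Theorem 3

The empty coalition has utility zero, so let $T\neq\emptyset$. Let $M=qr|T|$ be its query budget, and put $\mu=p_fM=\omega(\log\kappa)$.

Apply (5) to $\mathcal E$ with $G=S$, $V=T$ and $\eta=\delta_1$. Using the bound on $c$, w.o.p.
$$U^{\min}\ \ge\ (1-\delta_1)\mu w_f-cM\ \ge\ (1-\delta_1)(1-\phi)\,\mu w_f\ >\ 0.$$

Now consider $\mathcal E'$. By (4), w.o.p. the first $m$ queries of the coalition yield at most $p_fm+\delta_1\mu$ fruits, simultaneously for all $m\le M$. Take $m$ to be the number of queries it actually asks. Since $p_fw_f\ge c$, for all $j\notin T$,
$$U^j_T(\mathcal E')\ \le\ m(p_fw_f-c)+\delta_1\mu w_f\ \le\ (1+\delta_1)\mu w_f-cM.$$
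Therefore
$$U^j_T(\mathcal E')-U^{\min}\ \le\ 2\delta_1\mu w_f\ \le\ \frac{2\delta_1}{(1-\delta_1)(1-\phi)}\,U^{\min}\ \le\ \frac{4\delta_1}{1-\phi}\,U^{\min}.\qquad∎$$
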